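# Compressed sensing matrices from function fields: sharp exponents for the designed coherence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A divisor $G$ and a set of $N$ rational places of a function field over $\mathbb F_q$ give a sensing matrix with $m=qN$ rows, $q^{\ell(G)}$ columns, and coherence at most the designed value $\deg G/N$. In this paper, we determine how small $m$ can be, over all function fields and all divisors, when $\ell(G)=k\ge 2$ and the designed coherence is at most $\varepsilon\le 1/2$. The answer is
$$\min\{k^2\varepsilon^{-2},\ k^{5/4}\varepsilon^{-5/2},\ k\varepsilon^{-3}\},$$
up to a constant factor in each fixed characteristic, and up to a factor $O(\log^2(1/\varepsilon))$ uniformly over all finite fields. The three terms come from the rational function field, the Hermitian function field and the Garcia-Stichtenoth tower. In characteristic two, this closes the gap left by Ben-Aroya and Ta-Shma for small-bias sets obtained from algebraic geometry codes by Hadamard concatenation and the Goppa bound. The uniform result follows from a new bound on the number of rational places, which involves neither the genus nor a classicality hypothesis.

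## 1 Introduction

In compressed sensing, a sparse vector $\mathbf x\in\mathbb R^n$ is to be recovered from $\Phi\mathbf x$, where the matrix $\Phi$ has $m$ rows and $m$ is much smaller than $n$. Deterministic constructions are usually certified through the following quantity.

**Definition 1.1.** *The coherence $\mu(\Phi)$ of a matrix with unit columns $\mathbf u_1,\dots,\mathbf u_n$ is the largest of the numbers $|\langle \mathbf u_i,\mathbf u_j\rangle|$, $i\ne j$.*

Coherence at most $\varepsilon$ implies the restricted isometry property of every order below $1+1/\varepsilon$; see [5]. DeVore [9] obtained matrices of small coherence from polynomials over a finite field. Li, Gao, Ge, and Zhang [14] replaced the polynomials by a Riemann-Roch space $\mathcal L(G)$, evaluated at $N$ rational places of a function field over $\mathbb F_q$. Their matrix has $m=qN$ rows and $q^k$ columns, where $k=\ell(G)$. Its coherence is at most $\deg G/N$, which we call the *designed coherence*. For even $q$, concatenation with the Hadamard code turns the same data into a small-bias set of size $m$.

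Which function field should one use? For designed coherence $\varepsilon$, three choices are known to be good.

| function field | order of $m$ | best of the three when |
|---|---|---|
| rational [1, 9] | $k^2\varepsilon^{-2}$ | $k\le\varepsilon^{-2/3}$ |
| Hermitian [3] | $k^{5/4}\varepsilon^{-5/2}$ | $\varepsilon^{-2/3}\le k\le\varepsilon^{-2}$ |
| Garcia-Stichtenoth tower [3, 10] | $k\varepsilon^{-3}$ | $k\ge\varepsilon^{-2}$ |

We write
$$M(k,\varepsilon):=\min\{k^2\varepsilon^{-2},\ k^{5/4}\varepsilon^{-5/2},\ k\varepsilon^{-3}\}.$$

The middle row, due to Ben-Aroya and Ta-Shma, uses divisors of degree far below the genus. In that range the Riemann-Roch Theorem does not determine $\ell(G)$, and one may hope that other function fields do better. Matthews and Peachey [15, 16] pursued this with function fields defined by linearized polynomials. Large Riemann-Roch spaces below the genus are also sought in recent work on trace codes [8].

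The best general obstruction we know is an argument of Voloch, presented in [3, Section 4], which combines the bounds of Weil and Castelnuovo. Up to logarithmic factors, it gives $m\ge\min\{k^2\varepsilon^{-2},k\varepsilon^{-5/2}\}$. Ben-Aroya and Ta-Shma left open whether the exponent $5/2$ can be attained. In particular, they asked whether a function field with about $q^2$ rational places can have a divisor of degree about $q$ and dimension about $\sqrt q$.

In this paper, we show that none of the exponents in the table can be improved.

**Theorem 1.2.** *Consider the construction above over a field of characteristic $p$, with $k\ge2$ and designed coherence at most $\varepsilon\le1/2$. Then*
$$m\ \ge\ \frac{M(k,\varepsilon)}{(12p)^4}\qquad\text{and}\qquad m\ \ge\ c\,\frac{M(k,\varepsilon)}{\log^2(1/\varepsilon)},$$
*where $c>0$ is an absolute constant.*

The first inequality extends to varieties of any dimension, provided that the number of zeros is bounded linearly in the degree (Theorem 2.4). The second rests on Theorem 3.5: a function field over $\mathbb F_q$ with a divisor of degree $d$ and dimension $k\ge2$ has
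$$O\!\left((\log q)^2\, d\,\sqrt{q(q+d)/k}\right)$$
rational places. This also answers the question just mentioned in the negative.

Theorem 1.2 concerns the designed coherence, and says nothing about finer estimates for the true coherence. Nor is it a bound for arbitrary matrices. Random codes give $m=O(\varepsilon^{-2}\log n)$, see [17], and Ta-Shma's explicit construction [22] comes close to this. The theorem shows that, for large $n$, no choice of function field and divisor brings the designed parameters to that level.

The rest of the paper proceeds as follows. After fixing notation, we relate Riemann-Roch spaces to sums of dilates in Section 2. Section 3 proves the bound on the number of rational places. In Section 4, we apply both results to sensing matrices and small-bias sets. Section 5 lists what remains open.

**Notation.** Throughout, $q$ is a power of the prime $p$, and function fields $F/\mathbb F_q$ have full constant field $\mathbb F_q$. The Riemann-Roch space of a divisor $G$ is $\mathcal L(G)$, and $\ell(G)$ is its dimension. For a space of functions $V$, the span of all products of $t$ elements of $V$ is $V^t$.

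For a finite set $A\subset\mathbb Z$, we write $sA$ for the $s$-fold sumset, $\lambda\cdot A$ for $\{\lambda a:a\in A\}$, and $|A\bmod r|$ for the number of classes modulo $r$ that meet $A$. The Hilbert function of a projective variety $Y$ is $h_Y$. Logarithms are to base $2$. The symbols $\ll$, $\gg$ and $\asymp$ hide absolute constants.

## 2 Riemann-Roch spaces and sums of dilates

The argument of this section uses only one property of Riemann-Roch spaces, which we isolate.

**Definition 2.1.** *Let $\mathcal P$ be a set of $N\ge1$ rational points of a geometrically integral variety over $\mathbb F_q$. Let $V$ be a finite-dimensional $\mathbb F_q$-space of rational functions that are regular on $\mathcal P$, and let $0<\varepsilon<1$. We call $(V,\mathcal P)$ an $\varepsilon$-system if, for all $t\ge1$, every nonzero element of $V^t$ has at most $t\varepsilon N$ zeros in $\mathcal P$.*

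If the support of $G$ avoids $\mathcal P$ and $\deg G\le\varepsilon N$, then $(\mathcal L(G),\mathcal P)$ is an $\varepsilon$-system, because $\mathcal L(G)^t\subseteq\mathcal L(tG)$. Multivariate polynomials on a grid, with the Schwartz-Zippel bound, give another example.

We first compare the twisted products $fh^\lambda$ and $f^{q/\lambda}h$. This device comes from the Stepanov-Bombieri method [4]; see [18] for another use in coding theory.

**Lemma 2.2.** *Let $(V,\mathcal P)$ be an $\varepsilon$-system with $k=\dim V\ge2$. There is a set $A$ of $k$ integers such that*
$$|sA+\lambda\cdot sA|\le 3s\varepsilon\,qN/\lambda$$
*whenever $s\ge1$, $\lambda\in\{1,p,p^2,\dots\}$ and $(1+\lambda)s\varepsilon<1$.*

*Proof.* Fix a two-dimensional subspace of $V$. At each point of $\mathcal P$, one of its $q+1$ lines vanishes. Hence $\varepsilon N\ge1$ and $\varepsilon\ge1/(q+1)$. In particular, every $\lambda$ in the statement divides $q$.

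Over $\overline{\mathbb F}_q$, expand functions as power series at a smooth point where all of $V$ is regular. Let $v(f)\in\mathbb Z^r$ be the lexicographically least exponent in the expansion of $f\neq0$. Then $v(fh)=v(f)+v(h)$, and $v$ takes exactly $\dim U$ values on a finite-dimensional space $U$. Let $A_0$ be its set of values on $V\otimes\overline{\mathbb F}_q$. Let $A$ be the image of $A_0$ under a homomorphism $\mathbb Z^r\to\mathbb Z$ that is injective on $A_0$.

Let $W$ be the span of the products $fh^\lambda$ with $f,h\in V^s$. Since $h\mapsto h^\lambda$ is additive, the values of $v$ on $W\otimes\overline{\mathbb F}_q$ include $sA_0+\lambda\cdot sA_0$. Thus $|sA+\lambda\cdot sA|\le\dim W$.

Evaluation on $\mathcal P$ is injective on $W$, because $W\subseteq V^{(1+\lambda)s}$. Raising all coordinates to the power $q/\lambda$ is an additive bijection of $\mathbb F_q^N$, and it takes the evaluation of $fh^\lambda$ to that of $f^{q/\lambda}h$. So $\dim W$ is at most the dimension of the code obtained by evaluating $V^{(1+q/\lambda)s}$. By the Singleton bound, this is at most $(1+q/\lambda)s\varepsilon N+1\le3s\varepsilon qN/\lambda$. □

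Bukh [6] proved that $|A+\lambda\cdot A|\ge(\lambda+1)|A|-o(|A|)$ for fixed $\lambda$. We need an estimate for all sizes of $A$ and $\lambda$, and we obtain one by passing to a suitable sumset. For a set $B$ of at least two integers, let $\gamma(B)$ be the greatest common divisor of its differences. Given $A$, put
$$w(\lambda):=\max\{\,|B\bmod\lambda\gamma(B)|\ :\ B\subseteq A,\ |B|\ge2\,\}.$$
Then $1\le w(\lambda)\le\lambda$ and $w(p\lambda)\ge w(\lambda)$.

**Lemma 2.3.** *Let $A$ be a set of $k\ge2$ integers and let $\lambda\ge1$ be an integer. Put $w=w(\lambda)$, $x=\lambda/w$ and $s=\lceil2x\rceil$. If $j\in\{1,2,3\}$ and $k>w^{j-1}$, then*
$$|4sA+\lambda\cdot4sA|\ge\lambda x^jk.$$

*Proof.* We repeatedly use the following observation. If $Y'$ lies in one class modulo $r$, then
$$|Y+Y'|\ge|Y\bmod r|\,|Y'|.\tag{1}$$

Kneser's theorem [21, Theorem 5.5] states that $|Y+B|\ge|Y+H|+|B+H|-|H|$ in a finite abelian group, where $H$ is the stabilizer of $Y+B$. Suppose that $B$ contains $0$ and generates the group. If $H$ is a proper subgroup, then $|B+H|\ge2|H|$. So either $Y+B$ is the whole group or $|Y+B|\ge|Y|+|B|/2$.

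Now let $B\subseteq A$ with $|B|\ge2$, and put $\gamma=\gamma(B)$. Translate $B$ to contain $0$, divide by $\gamma$, and apply the preceding remark in $\mathbb Z/\lambda\mathbb Z$. Since $|B\bmod\lambda\gamma|\le w$, we get
$$|sB\bmod\lambda\gamma|\ge\min\left\{\lambda,\tfrac s2|B\bmod\lambda\gamma|\right\}\ge x\,|B\bmod\lambda\gamma|.\tag{2}$$

Next, we claim that $|isB|\ge x^i|B|$ whenever $i\geq 1$, $B\subseteq A$ and $|B|>w^{i-1}$. For $i=1$, this follows from $|sB|\ge s(|B|-1)\geq s|B|/2$. For $i>1$, put $\nu=|B\bmod\lambda\gamma(B)|\le w$, and let $B'$ be a largest class of $B$ modulo $\lambda\gamma(B)$. Then $|B'|\ge|B|/\nu>w^{i-2}$. By (1), (2) and induction,
$$|isB|\ge|sB+(i-1)sB'|\ge x\nu\cdot x^{i-1}|B|/\nu.$$
This proves the claim. Consequently, $Y:=3sA$ has at least $x^jk$ elements.

Finally, choose $B$ attaining the maximum that defines $w$, and put $\gamma=\gamma(B)$. By (2), the set $sB$ meets all $\lambda$ classes modulo $\lambda\gamma$ above its class modulo $\gamma$. Hence $|(Y+sB)\bmod\lambda\gamma|=\lambda\,|Y\bmod\gamma|$. If $Y'$ is a largest class of $Y$ modulo $\gamma$, then $\lambda\cdot Y'$ lies in one class modulo $\lambda\gamma$. By (1),
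$$|Y+sB+\lambda\cdot Y'|\ge\lambda\,|Y\bmod\gamma|\,|Y'|\ge\lambda|Y|.$$
A translate of the set on the left lies in $4sA+\lambda\cdot4sA$. □

The three values of $j$ will produce the three rows of the table in Section 1.

**Theorem 2.4.** *Every $\varepsilon$-system $(V,\mathcal P)$ over $\mathbb F_q$ with $k=\dim V\ge2$ satisfies*
$$qN\ge(12p)^{-4}M(k,\varepsilon).$$

*Proof.* Evaluation is injective on $V$, so $N\ge k$. This suffices when $\varepsilon\ge1/24$. Assume that $\varepsilon<1/24$, take $A$ from Lemma 2.2, and set $T(\lambda)=\lambda^2/w(\lambda)$. Then $T(1)=1$, $T(\lambda)\ge\lambda$ and $T(p\lambda)\le p^2T(\lambda)$. Let $\lambda$ be the largest power of $p$ with $24\,T(\lambda)\varepsilon<1$. Its maximality gives
$$T:=T(\lambda)\ge\frac1{24p^2\varepsilon}.\tag{3}$$

Take $w,x,s$ as in Lemma 2.3. Since $s\le3x$, we have $(1+\lambda)4s\le24\lambda x=24T$. So Lemma 2.2 applies with $4s$ in place of $s$, and the two lemmas yield
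$$36\,\varepsilon qN\ge\lambda^2x^{j-1}k\qquad\text{if } j\in\{1,2,3\}\text{ and }k>w^{j-1}.$$
There are three cases.

- If $k\le w$, take $j=1$. The right side is $Twk\ge Tk^2$.
- If $w<k\le w^2$, take $j=2$. The right side is $T^{3/2}w^{1/2}k\ge T^{3/2}k^{5/4}$.
- If $k>w^2$, take $j=3$. The right side is $T^2k$.

The theorem follows from (3), as $36(24p^2)^2=(12p)^4$. □

## 3 Rational places and the dimension of Riemann-Roch spaces

When $q$ is a small power of a large prime, there are too few values of $\lambda$ for the preceding argument to be efficient. We now give a geometric argument for curves that is uniform in $q$.

The plan is as follows. If a curve has too many rational points, then the Frobenius image of its generic point depends linearly on a short jet at that point. Such a dependence forces an auxiliary curve to exist. The auxiliary curves sweep out a variety, whose geometry bounds the number of points.

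The first step is a variant of the method of Stöhr and Voloch [20]. Let $D^{(i)}$ denote the Hasse derivatives with respect to a separating element $u$.

**Lemma 3.1.** *Let $F/\mathbb F_q$ have genus $g$ and $N$ rational places, and let $G$ be a divisor of degree $d\ge0$. If an integer $\sigma\ge1$ satisfies $\sigma N>(q+\sigma)d+\sigma^2g$, then there are $c_0,\dots,c_{\sigma-1}\in F$ with*
$$f^q=\sum_{i<\sigma}c_iD^{(i)}f\qquad\text{for all }f\in\mathcal L(G).$$

*Proof.* Let $\mathbf f$ be a row vector whose entries form a basis of $\mathcal L(G)$. Suppose that $\mathbf f^q$ is not in the $F$-span of the rows $D^{(i)}\mathbf f$, $i<\sigma$. Let $i_1,\dots,i_\rho$ be the indices $i<\sigma$ for which $D^{(i)}\mathbf f$ is independent of the earlier rows. Choose a nonzero maximal minor $\Delta$ of the matrix with rows $\mathbf f^q,D^{(i_1)}\mathbf f,\dots,D^{(i_\rho)}\mathbf f$, and put $I=i_1+\dots+i_\rho$.

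Replacing $\mathbf f$ by $h\mathbf f$ and $u$ by $u'$ changes the derivative rows triangularly. It therefore multiplies $\Delta$ by $h^{q+\rho}(du/du')^I$. So the coefficient of a place $P$ in the divisor
$$(\Delta)+(q+\rho)G+I\,(du)$$
is the order of the same minor, computed with a local parameter $u$ at $P$ and with $u^{v_P(G)}\mathbf f$ in place of $\mathbf f$. All entries are then regular at $P$, so the divisor is effective.

If $P$ is rational, Taylor's formula gives $\mathbf f^q=\sum_{i\geq 0}(u^q-u)^iD^{(i)}\mathbf f$. Subtracting the terms with $i<\sigma$ from the first row does not change the minor. Hence the coefficient of $P$ is at least $\sigma$. The divisor has degree at most $(q+\sigma)d+\sigma^2g$, a contradiction. □

The next lemma is a standard consequence of the theory of Bezoutians [19].

**Lemma 3.2.** *Let $P_1,\dots,P_r$ be polynomials of degree at most $\omega$ in $z_1,\dots,z_r$ over an algebraically closed field. Suppose that the origin is an isolated common zero. Then there is a polynomial $E$ of degree at most $r\omega$ such that $E(0)\ne0$ and $z_i^jE\in(P_1,\dots,P_r)$ for all $i$ and all large $j$.*

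*Proof.* Let $R$ be the quotient of the polynomial ring by $(P_1,\dots,P_r)$, and let $R_0$ be its local direct factor at the origin. Write $P_i(z)-P_i(z')=\sum_ja_{ij}(z,z')(z_j-z_j')$ with $\deg a_{ij}<\omega$, and put $\Delta=\det(a_{ij})$. By Cramer's rule, every $z_j-z_j'$ annihilates $\Delta$ in $R\otimes R_0$.

It follows that $\phi\mapsto(1\otimes\phi)\Delta$ is an $R$-linear map from the dual space $R_0^*$ to $R$, with image in $R_0$. The socle of $R_0^*$ is spanned by evaluation at the origin, which maps to $\Delta(z,0)$. By Wiebe's theorem [23], the determinant of a matrix expressing a system of parameters in terms of $z_1,\dots,z_r$ generates the socle of the local quotient. Thus $\Delta(z,0)\neq 0$ in $R_0$. The map is therefore injective, and so its image is $R_0$. In particular, the idempotent of $R_0$ is represented by a polynomial of degree at most $r\omega$. □

Interpolation bounds of this kind grow with the number of variables; compare [7]. In our application the number of variables is $\ell(G)-1$, which is uncontrolled. The following result removes this dependence. The *locus* of a point over a field $K$ means the smallest variety defined over $K$ that contains it.

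**Proposition 3.3.** *Let $K$ be algebraically closed, and let $e\ge2$ and $t\ge1$ be integers. Let $Z\subset\mathbb A^r_K$ be a finite subscheme of length less than $2^e$, and let $y\in K^r$ be a point outside $Z$. Suppose that every polynomial of degree at most $24e^2t$ that vanishes on $Z$ vanishes at $y$. Then there is an integral curve $D$ through $y$ such that every polynomial of degree at most $t$ that vanishes on $Z$ vanishes on $D$.*

*Proof.* We may assume that $y=0$. Let $\mathcal O$ be the coordinate ring of $Z$. Let $U_1,U_2\subseteq\mathcal O$ be the images of the polynomials without constant term of degree at most $t$ and $2t$, respectively. Put $\omega=\dim U_1+\dim U_2$, and let
$$\mathbf a=(a_1,b_1,\dots,a_{3e},b_{3e})$$
be a generic point of $(U_1\times U_2)^{3e}$ over $K$.

Take variables $u_j$ of weight $1$ and $v_j$ of weight $2$, for $1\le j\le3e$. A *relation* is a polynomial $P(u_1,v_1,\dots,u_{3e},v_{3e})$ over $\overline{K(\mathbf a)}$, of weighted degree at most $2e$, such that $P(\mathbf a)=0$ in $\mathcal O\otimes\overline{K(\mathbf a)}$. Let $W(\mathbf a)\subseteq\mathbb A^{6e}$ be the common zero set of the relations. There are $2^e>\dim\mathcal O$ multilinear monomials in $e$ variables, which gives the following fact.

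(∗) Any $e$ of the variables satisfy a nonzero relation whose coefficients lie in the field generated over $K$ by the coordinates of the corresponding entries of $\mathbf a$.

*Step 1: the origin is a non-isolated point of $W(\mathbf a)$.* Lift the $a_j$ and $b_j$ to polynomials without constant term, of degrees at most $t$ and $2t$. For a relation $P$, the polynomial $P(\mathbf a)$ has degree at most $2et$ and vanishes on $Z$. Hence $P(0)=0$, and $0\in W(\mathbf a)$.

Suppose that $0$ is isolated. Then it is an isolated zero of $6e$ general relations. Take $E$ from Lemma 3.2. The generic element $a_1$ is a unit on $Z$, because $0\notin Z$. So $E(\mathbf a)$ vanishes on $Z$. It does not vanish at $0$, and its degree is at most $6e\cdot2e\cdot2t=24e^2t$. This contradicts the hypothesis.

*Step 2: symmetry.* Let $\boldsymbol\alpha=(\alpha_1,\beta_1,\dots,\alpha_{3e},\beta_{3e})$ be a generic point of a positive-dimensional component of $W(\mathbf a)$ through $0$. Put $\xi_j=(a_j,\alpha_j,b_j,\beta_j)$, and let $\mathcal D$ be the locus of $(\xi_1,\dots,\xi_{3e})$ over $K$.

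Let $\mathcal G$ be the group of substitutions
$$u\mapsto Au,\qquad v\mapsto Bv+Q(u),$$
where $A,B\in GL_{3e}$ and the components of $Q$ have degree at most $2$ and no constant term. This connected algebraic group preserves weighted degree and acts on both $\mathbf a$ and $\boldsymbol\alpha$. For $\tau\in\mathcal G(K)$, the tuple $\tau\mathbf a$ is generic and $W(\tau\mathbf a)=\tau W(\mathbf a)$. Thus $\mathcal G$ permutes the finitely many loci arising from the components of $W(\mathbf a)$. Being connected, it stabilizes $\mathcal D$. In particular, $\mathcal D$ is invariant under permutations of the $\xi_j$.

Write the transcendence degree of $K(\xi_1,\dots,\xi_j)$ over $K$ as $j\omega+\delta(j)$. By (∗), we have $0\le\delta(j)<e$ for $0\le j\le3e$. By symmetry and the submodularity of transcendence degree, the integers $\delta(j)-\delta(j-1)$ are nonincreasing. Fewer than $e$ of them are positive, and fewer than $e$ are negative. Therefore $\delta$ is constant on $[e,2e]$.

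*Step 3: the values $\alpha_j,\beta_j$ with $e<j\le 2e$ come from a point of $\mathbb A^r$.* Let $K_1$ be the algebraic closure of $K(\xi_1,\dots,\xi_e)$. Let $\Gamma$ and $\Sigma$ be the loci over $K_1$ of $\xi_{e+1}$ and of $(\xi_{e+1},\dots,\xi_{2e})$. By Step 2, $\dim\Gamma=\omega$ and $\dim\Sigma=e\omega$.

Let $\mathcal G'\subset\mathcal G$ be the connected subgroup of substitutions involving only the indices $e<j\le2e$. It stabilizes the locus of $(\xi_1,\dots,\xi_{2e})$ over $K$, and hence each component of the fibre of that locus over $(\xi_1,\dots,\xi_e)$. So it stabilizes $\Sigma$. Permutations show that $\Sigma\subseteq\Gamma^e$, and comparing dimensions gives $\Sigma=\Gamma^e$.

The closed set $\Gamma^e$ is stable under $GL_e\times GL_e$, hence under all pairs of matrices. Since $e\geq 2$, it follows that $\Gamma=\Gamma_1\times\Gamma_2$ with linear subspaces $\Gamma_i\subseteq U_i\times\mathbb A^1$. The tuple $(a_j,b_j)_{e<j\le2e}$ has transcendence degree at least $e\omega-\delta(e)>e(\omega-1)$ over $K_1$. So $\Gamma$ projects onto $U_1\times U_2$. As $\dim\Gamma=\omega$, each $\Gamma_i$ is the graph of a linear form $\psi_i$ on $U_i\otimes K_1$, and that tuple is generic over $K_1$.

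Stability under $v_j\mapsto v_j+u_j$ and $v_j\mapsto v_j+u_ju_l$ now gives
$$\psi_2(a)=\psi_1(a),\qquad\psi_2(aa')=\psi_1(a)\psi_1(a')\qquad(a,a'\in U_1).$$
Let $z\in K_1^r$ be the point whose coordinates are the values of $\psi_1$ on the coordinate functions. By induction on the degree of a monomial, $\psi_2(P|_Z)=P(z)$ for all $P$ of degree at most $2t$ without constant term. A polynomial of degree at most $t$ that vanishes on $Z$ has no constant term, by hypothesis. It therefore vanishes on the locus $Y$ of $z$ over $K$.

*Step 4: $Y$ has positive dimension and contains $0$.* If $z=0$, then $\alpha_j=\beta_j=0$ for $e<j\le2e$. By symmetry $\boldsymbol\alpha=0$, which is false. So it suffices to show that $0\in Y$.

The zero set of the polynomials of degree at most $t$ vanishing on $Z$ embeds as a closed subset of $U_1^*$, by evaluation. This embedding sends $0$ to $0$ and $z$ to $\psi_1$. Let $Y'$ be the image of $Y$. The linear map $\pi=(a_{e+1},\dots,a_{2e})\colon U_1^*\to\mathbb A^e$ is generic over $K_1$. Hence the closure of $\pi(Y')$ is the locus of $(\alpha_{e+1},\dots,\alpha_{2e})$ over $K(\pi)$.

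This closure contains $0$, by the choice of $\boldsymbol\alpha$. By (∗), it is not all of $\mathbb A^e$, so $\dim Y'<e$. The closed cone over $Y'$ then has dimension at most $e$, and meets the kernel of the generic map $\pi$ only at $0$. So $\pi$ is finite on this cone, $\pi(Y')$ is closed, and $0\in\pi(Y')$ forces $0\in Y'$. Any integral curve in $Y$ through $0$ serves as $D$. □

We also need Castelnuovo's estimates, in a coarse form that is valid in every characteristic.

**Lemma 3.4.** *Let $Y\subseteq\mathbb P^{k-1}$ be an integral nondegenerate variety of degree $s$ over an algebraically closed field, and let $t\ge1$.*

1. *If $Y$ is a curve, then $h_Y(t)\ge t(k-1)/2$, and its arithmetic genus is at most $s^2/(k-1)$.*
2. *If $Y$ is a surface and $k\ge6$, then $h_Y(t)\ge\frac{t^2}6\min\{s,tk/3\}$.*
3. *If $Y$ is a threefold and $k\ge6$, then $h_Y(t)\ge t^3k/24$.*

*Proof.* Let $r=\dim Y$. A generic hyperplane section $Y'$ is geometrically reduced, and it is geometrically irreducible if $r\geq 2$ [13]. It spans the hyperplane, and $h_Y(t)-h_Y(t-1)\ge h_{Y'}(t)$.

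After $r$ generic sections, we reach the spectrum of a separable field extension of degree $s$. It is generated by a subspace $U\ni1$ of dimension $k-r$, and its Hilbert function is $i\mapsto\dim U^i$. The linear Kneser theorem [12] states that $\dim AB\ge\dim AH+\dim BH-\dim H$ for nonzero subspaces of a finite separable extension, where $H$ is the stabilizer field of $AB$. As in Lemma 2.3, this gives $\dim U^i\ge\min\{s,i(k-r)/2\}$. Consequently,
$$h_Y(t)\ge1+\sum_{i=1}^t\binom{t-i+r-1}{r-1}\min\{s,\ i(k-r)/2\}.$$
The lower bounds follow, using $s\ge k-r$ and $\sum_{i\le t} i(t-i+1)\ge t^3/6$. For a curve and large $t$, we get $p_a(Y)=st+1-h_Y(t)\le\sum_{i\ge1}\max\{0,s-i(k-1)/2\}\le s^2/(k-1)$. □

Let $G$ be a divisor of $F/\mathbb F_q$ of degree $d$ with $k=\ell(G)\ge2$. We may take $G$ to be effective. Let $F'$ be the subfield generated by $\mathcal L(G)$. It is the function field of an integral nondegenerate curve $C\subseteq\mathbb P^{k-1}$. Writing $N(\cdot)$ for the number of rational places, we have
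$$k-1\le\deg C\le d/[F:F'],\qquad N(F)\le[F:F']\,N(F').\tag{4}$$
Weil's bound for $F'$ and Lemma 3.4(1) then give the estimate behind Voloch's argument:
$$N(F)\ll qd/k+\sqrt q\,d^2/k.\tag{5}$$
The main result of this section improves on (5) when $d/k$ is large and $d^2/k$ is large compared with $q$.

**Theorem 3.5.** *Let $F/\mathbb F_q$ be a function field with $N$ rational places, and let $G$ be a divisor of degree $d$ with $k=\ell(G)\ge2$. Then*
$$N\ll(\log q)^2\,\frac{qd}{\sqrt k}+(\log q)\sqrt{\frac{qd^3}{k}}.\tag{6}$$

*Proof.* By (4), we may assume that $F=F'$, that $G$ is effective, and that $d=\deg C$. Since $N\le(q+1)d$, we may also assume that $k\ge6$. Let $g$ be the genus. Then $N\le2q(g+1)$ by Weil's bound, and $g+1\ll d^2/k$ by Lemma 3.4(1). Put
$$e=\lceil\log q\rceil+1,\qquad t=\left\lfloor\frac{N^2}{600e^2qd(g+1)}\right\rfloor.$$
If $t=0$, then $N^2\ll e^2qd^3/k$ and we are done. Assume that $t\ge1$, and put
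$$t'=24e^2t,\qquad\sigma=\lceil4qt'd/N\rceil,\qquad h=h_C(t).$$
Since $qt'd\ge N$, we have
$$\sigma\le\frac{5qt'd}N\le\frac N{5(g+1)}<q,\qquad1\le\frac\sigma t\le\frac{120e^2qd}N.\tag{7}$$

Each of the following two estimates implies (6):
$$\text{(A)}\quad k\ll(\sigma/t)^2,\qquad\qquad\text{(B)}\quad h\gg t^3k.$$
For (A), this follows from (7). For (B), apply Lemma 3.4(1) to the $t$-th Veronese image of $C$, noting that $h\le td+1$. This gives $g+1\ll(td)^2/h\ll d^2/(tk)$, and the definition of $t$ yields $N^2\ll e^2qd^3/k$.

If $h\le2\sigma$, then (A) holds by Lemma 3.4(1). So we assume that $h>2\sigma$.

*Step 1: an auxiliary curve.* We have $qt'd\le\sigma N/4$, $t'd\le2N/25$ and $\sigma g\le N/5$. Thus Lemma 3.1 applies to the divisor $t'G$.

Let $K=\overline F$, let $x\in C(K)$ be the generic point, and let $y\ne x$ be its image under the $q$-Frobenius. Let $Z$ be the subscheme of $C_K$ of length $\sigma$ supported at $x$. Lemma 3.1 says that every form of degree $t'$ that vanishes on $Z$ vanishes at $y$. By Proposition 3.3, there is an integral curve $D\subseteq\mathbb P^{k-1}_K$ through $y$ on which all forms of degree $t$ through $Z$ vanish. In particular, $\nu:=h_D(t)\le\sigma$.

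Let $S$ be the smallest variety over $\overline{\mathbb F}_q$ containing $D$. It is integral. It contains $C$, because $y$ is a generic point of $C$. A form of degree $t$ vanishing on $C$ vanishes on $D$ and hence on $S$, so $h_S(t)=h$. As $\nu<h$, we have $\dim S\ge2$.

If $\dim S\ge3$, apply Lemma 3.4(3) to an integral threefold between $C$ and $S$ to get (B). So let $S$ be a surface, of degree $s\ge k-2$. If $s\ge tk/50$, then Lemma 3.4(2) gives (B). We are left with the case $s<tk/50$, in which
$$t^2s/6\le h\le2td,\qquad\text{and hence}\qquad s^2/(k-2)<d.\tag{8}$$

A general hyperplane section of $S$ is integral. By (8) and Lemma 3.4(1), its arithmetic genus is less than $d$, so it cannot be singular at all $d$ of its points on $C$. Therefore $S$ is smooth at the generic point of $C$.

*Step 2: a fibration.* Let $\tilde S\to S$ be a resolution of singularities. Let $H$ be the pullback of the hyperplane class, and let $\tilde C$ be the strict transform of $C$, which is birational to $C$.

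Specializing the strict transform of $D$ gives infinitely many distinct integral curves $D_1,D_2,\dots$ on $\tilde S$, defined over $\overline{\mathbb F}_q$ and different from $\tilde C$. They are algebraically equivalent, hence nef, and each imposes $\nu$ conditions on forms of degree $t$. Put $a=\tilde C\cdot D_1$ and $b=H\cdot D_1$. Then $a\ge1$, because $y\in D$, and $\nu\le tb+1\le2tb$.

Let $j=\lfloor(h-1)/\nu\rfloor\ge h/(2\nu)$. Some form of degree $t$ vanishes on $D_1,\dots,D_j$ but not on $S$, and hence not on $C$. Intersecting its divisor with $H$, $D_1$ and $\tilde C$ gives
$$jb\le ts,\qquad jD_1^2\le tb,\qquad ja\le td.$$
Together with (8), these imply
$$D_1^2\le\frac{144\sigma^2}{t^2s},\qquad a\le\frac{12d\nu}{ts}.\tag{9}$$
If $D_1^2\ge1$, then (A) holds. So assume that $D_1^2=0$, which means that the $D_i$ are pairwise disjoint.

The group $\operatorname{Pic}^0(\tilde S)(\overline{\mathbb F}_q)$ is torsion, so some positive multiple of $D_1-D_2$ is principal. This gives a morphism $\tilde S\to\mathbb P^1$ that contracts every $D_i$. Let $\pi\colon\tilde S\to B$ be its Stein factorization. All but finitely many fibres of $\pi$ are integral [2, Corollary 7.3], so all but finitely many $D_i$ are fibres.

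A general member of $|H|$ cut out by a hyperplane meets such a fibre transversally, so it maps separably to $B$ with degree $b$. By the Hurwitz formula and Lemma 3.4(1), the genus $g_B$ of $B$ satisfies
$$b(g_B-1)\le s^2/(k-2).\tag{10}$$

*Step 3: counting points.* Let $X$ be the smooth model of $C$ over $\overline{\mathbb F}_q$. Then $\pi$ induces a morphism $\pi_1\colon X\to B$ of degree $a$. Its composite $\pi_2$ with the Frobenius morphism of $X$ has degree $qa$. The two morphisms are distinct and agree at the $N$ rational points, whatever the field of definition of $B$.

Their graphs $\Gamma_i\subset X\times B$ satisfy $\Gamma_i^2=(2-2g_B)\deg\pi_i$. The Hodge index theorem, used as in the usual proof of Weil's bound [11, Exercises V.1.9 and V.1.10], gives
$$|\Gamma_1\cdot\Gamma_2-\deg\pi_1-\deg\pi_2|\le2g_B\sqrt{\deg\pi_1\deg\pi_2}.$$
Thus $N\le a(\sqrt q+1)^2+2a(g_B-1)\sqrt q$. By (9), we have both $a\ll d\sigma/(tk)$ and $a\ll db/s$. Using (10), and then (7) and (8), we obtain
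$$N\ll\frac{qd\sigma}{tk}+\frac{\sqrt q\,ds}k\ll\frac{e^2q^2d^2}{kN}+\sqrt{\frac{qd^3}k}.$$
This implies (6). □

**Remark 3.6.** *Suppose that $N\ge q^2/(\log q)^{O(1)}$ and $d\le q(\log q)^{O(1)}$. Then Theorem 3.5 gives $\ell(G)\le(\log q)^{O(1)}$, whereas (5) allows dimension about $\sqrt q$. So the function fields asked for in [3] do not exist for large $q$.*

## 4 Compressed sensing matrices

We recall the construction of [14]. Let $\mathcal P$ be a set of $N$ rational places of $F/\mathbb F_q$, and let $G$ be a divisor with $\deg G<N$ whose support avoids $\mathcal P$. The matrix $\Phi(G,\mathcal P)$ has a row for each pair $(P,a)\in\mathcal P\times\mathbb F_q$ and a column for each $f\in\mathcal L(G)$. The corresponding entry is $1/\sqrt N$ if $f(P)=a$, and $0$ otherwise.

**Lemma 4.1** ([14], Theorem 3.2)**.** *The matrix $\Phi(G,\mathcal P)$ has $m=qN$ rows, $q^{\ell(G)}$ columns, and coherence at most $\deg G/N$.*

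*Proof of Theorem 1.2.* The first inequality is Theorem 2.4. For the second, put $d=\deg G\le\varepsilon N$ and $\Lambda=\log(1/\varepsilon)$. Since $d\ge k-1$, we have $N\ge k/(2\varepsilon)$. If $q>\varepsilon^{-2}$, then $m\ge k/(2\varepsilon^3)$. So assume that $\log q\le2\Lambda$.

By Theorem 3.5, either $m\gg k/(\Lambda^2\varepsilon^3)$, and we are done, or
$$q\gg\sqrt k/(\Lambda^2\varepsilon).$$
By (5), either $q\gg k/\varepsilon$ or $N\gg k/(\varepsilon^2\sqrt q)$. In the first case, $m\gg k^2/\varepsilon^2$. In the second, $m\gg\sqrt q\,k/\varepsilon^2\gg k^{5/4}/(\Lambda\varepsilon^{5/2})$. □

The matching constructions are known [3, 9, 10]. We check that they cover all parameters in every characteristic.

**Proposition 4.2.** *For every prime $p$, integer $k\ge2$ and $0<\varepsilon\le1/2$, there is a matrix $\Phi(G,\mathcal P)$ in characteristic $p$ with $\ell(G)\ge k$, $q\ge1/\varepsilon$, $\deg G\le\varepsilon N$ and $m\le(3p)^5M(k,\varepsilon)$.*

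*Proof.* Suppose that $k\le\varepsilon^{-2/3}$. Let $q$ be the least power of $p$ with $q\ge k/\varepsilon$. On the rational function field, take $G=(k-1)P_\infty$ and $N=q$. Then $m\le p^2k^2/\varepsilon^2$.

Suppose that $\varepsilon^{-2/3}<k\le\varepsilon^{-2}$. Let $r$ be the least power of $p$ with $r^2\ge3\sqrt k/\varepsilon$, and put $t=\lfloor\sqrt{2k}\rfloor<r$. On the Hermitian function field $y^r+y=x^{r+1}$ over $\mathbb F_{r^2}$, take $G=t(r+1)P_\infty$ and $N=r^3$. The monomials $x^iy^j$ with $i+j\le t$ have distinct pole orders, so $\ell(G)\ge k$. Moreover, $\deg G/N\le2t/r^2\le\varepsilon$ and $m=r^5\le16p^5k^{5/4}\varepsilon^{-5/2}$.

Suppose that $k>\varepsilon^{-2}$. Let $r$ be the least power of $p$ with $r\ge1+2/\varepsilon$. The $i$-th field of the tower of [10] has degree $r^{i-1}$ over $\mathbb F_{r^2}(x)$ and genus at most $r^i$. The pole of $x$ is totally ramified, and $r^2-r$ other rational places split completely. The steps of the tower are elementary abelian. So for every power $u$ of $p$ there is an intermediate field of degree $u$, and its genus is at most $ru$ by the Hurwitz formula.

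Take the least $u$ with $ru\ge k$, and let $G=2ruP_\infty$ and $N=(r^2-r)u$. Then $\ell(G)\ge k$ and $\deg G/N=2/(r-1)\le\varepsilon$. As $r\le3p/\varepsilon$ and $ru\le3pk$, we get $m\le(3p)^4k/\varepsilon^3$. □

We can now state the result in terms of the number of columns.

**Corollary 4.3.** *Let $0<\varepsilon\le1/2$ and $n>\varepsilon^{-3}$, and put $\kappa=\log n/\log(1/\varepsilon)$. Let $m_p(n,\varepsilon)$ be the least number of rows of a matrix $\Phi(G,\mathcal P)$ in characteristic $p$ with at least $n$ columns and designed coherence at most $\varepsilon$. Then*
$$\frac{M(\kappa,\varepsilon)}{\min\{p^4,\log^2(1/\varepsilon)\}}\ \ll\ m_p(n,\varepsilon)\ \ll\ p^5M(\kappa,\varepsilon).$$

*Proof.* For the upper bound, apply Proposition 4.2 with $k=\lceil\kappa\rceil$. For the lower bound, put $k=\ell(G)\ge\log n/\log q$. If $q\le\varepsilon^{-3}$, then $k\ge\kappa/3>1$ and Theorem 1.2 applies. Otherwise, $m\ge qk\ge(q/\log q)\log n\ge\kappa/(3\varepsilon^3)$. □

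For even $q$, concatenating the evaluation code of $\mathcal L(G)$ with the Hadamard code gives a small-bias set of size $qN$ on $\ell(G)\log q$ bits. Its designed bias is $\deg G/N$; see [3]. Taking $p=2$ and $n=2^K$ in Corollary 4.3 yields the following.

**Corollary 4.4.** *Let $0<\varepsilon\le1/2$ and $K>3\log(1/\varepsilon)$. Among all small-bias sets obtained in this way, on at least $K$ bits and with designed bias at most $\varepsilon$, the least size is within an absolute constant factor of*
$$\min\left\{\left(\frac K{\varepsilon\log(1/\varepsilon)}\right)^2,\ \left(\frac K{\varepsilon^2\log(1/\varepsilon)}\right)^{5/4},\ \frac K{\varepsilon^3\log(1/\varepsilon)}\right\}.$$

**Example 4.5.** *Both terms of (6) are needed, and each is sharp up to its logarithmic factor. On the Hermitian function field over $\mathbb F_{r^2}$, the divisor $t(r+1)P_\infty$ with $1\le t<r$ has $d\asymp tr$ and $k\asymp t^2$, so $N\asymp qd/\sqrt k$. In the tower used in Proposition 4.2, we have $k\asymp d$ and $N\asymp\sqrt q\,d\asymp\sqrt{qd^3/k}$.*

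**Example 4.6.** *Consider the norm-trace function field over $\mathbb F_q$, where $q=q_0^r$, with its $N=q_0^{2r-1}$ affine rational places. Let $G=sP_\infty$ with $k=\ell(G)\ge2$ and $\varepsilon=s/N\le 1/2$. The basis in [15, Theorem 2.2] shows that $s\ge q_0^{r-1}$ and*
$$k\le(1+s/q_0^{r-1})^2\le4\varepsilon^2q_0^{2r}.$$
*Hence $m=q_0^{3r-1}\ge\big(k/(4\varepsilon^2)\big)^{(3r-1)/(2r)}$. For $r=2$, the Hermitian case, the exponent is the optimal $5/4$. For $r\ge3$ it is at least $4/3$, whereas $M(k,\varepsilon)\le(k/\varepsilon^2)^{5/4}$.*

## 5 Conclusion

We have determined the exponents in the trade-off between size and designed coherence for sensing matrices from function fields. The rational function field, the Hermitian function field and the Garcia-Stichtenoth tower are together optimal, up to a constant factor in each characteristic and up to $O(\log^2(1/\varepsilon))$ over all finite fields. A larger improvement must therefore come from a finer estimate of the true coherence or from a different construction, such as trace codes [8] or other inner codes.

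Two questions remain open. We do not know whether the logarithmic factors in Theorem 3.5 can be removed. For varieties of higher dimension, we also do not know whether the constant in Theorem 2.4 must depend on $p$.
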